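# Second-order information leads an augmented Lagrangian method to Bouligand stationary points of cardinality-constrained problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Methods based on the usual continuous reformulation of *mathematical programs with cardinality constraints* (MPCaC) reach M-stationary points, possibly with a weak second-order condition. Such points may still admit feasible descent directions. We replace the cardinality constraint by one equation in the original variables, given by an elementary symmetric polynomial of their absolute values. We then apply a safeguarded augmented Lagrangian method whose subproblems are solved up to second order, with tolerance $O(1/\rho)$ in the penalty parameter $\rho$. Consider a feasible accumulation point that satisfies the constant rank constraint qualification and a Guignard-type condition, both implied by MPCaC-LICQ. For real analytic data, we prove that this point is Bouligand stationary and satisfies the weak second-order condition. For $C^2$ data and almost every linear perturbation of the objective, it is a strict local minimizer. The method neither enumerates nor exchanges supports. Examples show that the first result fails without second-order information, with tolerances of larger order, for $C^\infty$ data, or without the Guignard-type condition.

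## 1 Introduction

We study *mathematical programs with cardinality constraints* (MPCaC),

$$\text{minimize}\quad f(x)\quad\text{subject to}\quad g(x)\le 0,\quad h(x)=0,\quad \|x\|_0\le\alpha. \tag{1}$$

Here $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^p$ are of class $C^2$, $\|x\|_0$ counts the nonzero components of $x$, and $0<\alpha<n$ is an integer. The standard way of passing (1) to a nonlinear programming solver is the reformulation

$$\text{minimize}\ f(x)\quad\text{subject to}\quad g(x)\le0,\quad h(x)=0,\quad n-\textstyle\sum_i y_i\le\alpha,\quad y_i\le 1,\quad x_iy_i=0\ \ \forall i, \tag{2}$$

see [8, 9, 13]. Algorithms for (2) reach M-stationary points, that is, KKT points of the problem in which every zero component is frozen. Medeiros, Ribeiro, Sachine and Secchin [17] added a weak second-order condition, MPCaC-WSONC. They proved that the second-order augmented Lagrangian (AL) method of [1], applied to (2), reaches it under a constant rank condition and a Łojasiewicz inequality.

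As they observe, neither condition examines the zero components, so the origin satisfies both whenever it is feasible. The difficulty lies in (2) itself. That problem has local minimizers at which part of the budget $\alpha$ is unused although a feasible descent direction for (1) exists. One would like *Bouligand (B-) stationarity*, which excludes such directions. The paper [17] closes by asking for methods that work with $x$ alone.

The stronger guarantees known to us for general limit points treat the sparse set combinatorially. Keeping it in the AL subproblems gives stationarity with respect to the limiting normal cone [12], which still allows descent directions. B-stationarity is reached by projected gradients when one can project onto the feasible set [3, 18]. Stationarity tests that inspect pieces of this set are developed in [4]. Recently, Birgin and Martínez [5, 6] kept cardinality constraints in subproblems that they solve to B-stationarity. The resulting AL limit points are B-stationary if the penalty parameters stay bounded, but not in general, and they also study constraint-preserving swaps. In another direction, Lämmel and Shikhman [14] modify (2) so that its nondegenerate minimizers match those of (1).

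We show that a plain penalization reaches B-stationary points, provided that it uses curvature. Let $E_j$ be the $j$th elementary symmetric polynomial. We write the cardinality constraint as

$$\sigma(x):=E_{\alpha+1}(|x_1|,\dots,|x_n|)\le0 \tag{3}$$

and apply a second-order AL method with tolerance $O(1/\rho)$. Let $x^*$ be a feasible accumulation point that satisfies MPCaC-CRCQ and an orthantwise Guignard condition, MPCaC-OGCQ. We prove the following.

* For real analytic data, $x^*$ is B-stationary and satisfies MPCaC-WSONC. If $\|x^*\|_0<\alpha$, it is even a KKT point of the problem *without* the cardinality constraint (Theorem 1). No strict complementarity, nondegeneracy or bound on the penalty parameters is assumed.
* For $C^2$ data and almost every linear perturbation of $f$, the point $x^*$ is a strict local minimizer of (1) (Theorem 2).

For affine constraints that include $x\ge0$, MPCaC-OGCQ is exactly Guignard's condition for the reformulated problem, and it is also necessary for the KKT conclusion (Proposition 2).

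Excluding undesirable first-order limits through curvature is an idea of Scholtes [21] for complementarity constraints, carried over to AL methods in [2]. There it gives M-stationarity in the sense of complementarity problems, and [21] obtains B-stationarity under a strict complementarity assumption. A related phenomenon for parametrizations is studied in [15]. We claim no novelty for the elementary equivalence (3). Our analysis rests on two directions of negative curvature. One comes from the hyperbolicity of $E_j$ [10]. The other comes from differentiating the optimality conditions along an analytic arc of subproblem solutions.

Sect. 2 presents the stationarity concepts, the constraint qualifications (CQs) and the properties of (3). Sect. 3 contains the method and its convergence. Sect. 4 examines the hypotheses, and Sect. 5 concludes.

**Notation.** The feasible set of (1) is $\Omega$. We write $I_g(x)=\{j\mid g_j(x)=0\}$, $I_0(x)=\{i\mid x_i=0\}$, and $\operatorname{supp}x$ for the complement of $I_0(x)$. The columns of $\nabla F$ are the gradients of the components of $F$, and $e_i$ is the $i$th canonical vector. The relation $a\asymp b$ means that $a=O(b)$ and $b=O(a)$.

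## 2 A reformulation of MPCaC in the original variables

Let $\mathcal L(x,\mu,\lambda)=f(x)+\mu^Tg(x)+\lambda^Th(x)$. For $\bar x\in\Omega$, define

$$\mathcal K(\bar x)=\{d\mid \nabla g_j(\bar x)^Td\le0,\ j\in I_g(\bar x),\ \ \nabla h(\bar x)^Td=0\},$$

$$\mathcal K_\alpha(\bar x)=\{d\in\mathcal K(\bar x)\mid \|d_{I_0(\bar x)}\|_0\le\alpha-\|\bar x\|_0\}.$$

The second set is the linearized cone of [7]. It contains the tangent cone to $\Omega$ at $\bar x$ [17, Lemma 1].

**Definition 1.** *A point $\bar x\in\Omega$ is* M-stationary *if there are $\mu\ge0$, $\lambda$ and $\gamma$ with*

$$\nabla_x\mathcal L(\bar x,\mu,\lambda)+\gamma=0,\qquad\mu^Tg(\bar x)=0,\qquad\gamma_i\bar x_i=0\ \ \forall i.$$

*It satisfies* MPCaC-WSONC *if, for some such multipliers, $\nabla^2_{xx}\mathcal L(\bar x,\mu,\lambda)$ is positive semidefinite on*

$$\mathcal C^W(\bar x)=\{d\mid\nabla g_{I_g(\bar x)}(\bar x)^Td=0,\ \nabla h(\bar x)^Td=0,\ d_{I_0(\bar x)}=0\}.$$

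*It is a* B-KKT point *(cf. [19]) if it is M-stationary and, in the case $\|\bar x\|_0<\alpha$, one can take $\gamma=0$. It is* B-stationary *if $\nabla f(\bar x)^Td\ge0$ for every $d$ tangent to $\Omega$ at $\bar x$.*

Every B-KKT point is B-stationary. Indeed, $\gamma^Td=0$ for $d\in\mathcal K_\alpha(\bar x)$, whether $\|\bar x\|_0<\alpha$ or $\|\bar x\|_0=\alpha$. Hence $\nabla f(\bar x)^Td=-\mu^T\nabla g(\bar x)^Td\ge0$.

**Definition 2** ([9]). *MPCaC-CRCQ holds at $\bar x\in\Omega$ if every subfamily of*

$$\nabla g_j(x),\ j\in I_g(\bar x),\qquad\nabla h_j(x),\ j=1,\dots,p,\qquad e_i,\ i\in I_0(\bar x)$$

*has constant rank for $x$ near $\bar x$. MPCaC-LICQ holds if the whole family is linearly independent at $\bar x$.*

In particular, affine constraints always satisfy MPCaC-CRCQ. Our second CQ asks that sparse directions generate all linearized directions, orthant by orthant.

**Definition 3.** *The* orthantwise Guignard CQ *(MPCaC-OGCQ) holds at $\bar x\in\Omega$ if $\|\bar x\|_0=\alpha$, or if every $d\in\mathcal K(\bar x)$ is a finite sum of vectors $d^j\in\mathcal K_\alpha(\bar x)$ such that, for each $i\in I_0(\bar x)$, the component $d^j_i$ is zero or has the sign of $d_i$.*

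To verify it, call $g_j\le0$ a *sign constraint* if $g_j(x)=\pm x_i$ for some $i$. Let $R$ be the matrix whose rows are the gradients at $\bar x$ of the equalities and of the active inequalities that are not sign constraints. Let $R_S$ consist of its columns in $S=\operatorname{supp}\bar x$, and put

$$\kappa(\bar x)=(\text{number of rows of }R)-\operatorname{rank}R_S .$$

**Proposition 1.** *If $\|\bar x\|_0+\kappa(\bar x)<\alpha$, then MPCaC-OGCQ holds at $\bar x\in\Omega$. In particular, it holds under MPCaC-LICQ, and at every feasible point when the constraints $g,h$ are $x\ge0$ and $\sum_ix_i=1$.*

*Proof.* Write $I_0=I_0(\bar x)$ and $\kappa=\kappa(\bar x)$. Choose a matrix $Q$ with $\kappa$ rows whose kernel is the range of $R_S$. Given $d\in\mathcal K(\bar x)$, put $t=-Rd\ge0$. The pair $(d_{I_0},t)$ solves the $\kappa$ homogeneous equations $Q(R_{I_0}d_{I_0}+t)=0$.

Consider the solutions whose components are zero or have the sign of the corresponding component of $(d_{I_0},t)$. They form a pointed polyhedral cone, whose extreme rays have at most $\kappa+1$ nonzero entries. Decompose $(d_{I_0},t)$ into such rays $(d^j_{I_0},t^j)$, and choose $d^j_S$ so that $Rd^j=-t^j$. Each $d^j$ respects the active sign constraints and belongs to $\mathcal K_\alpha(\bar x)$. The remainder $d-\sum_jd^j$ vanishes on $I_0$ and lies in $\ker R$, so it also belongs to $\mathcal K_\alpha(\bar x)$. In the two particular cases, $\kappa=0$. □

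We turn to (3). Clearly $\sigma\ge0$, with equality exactly when $\|x\|_0\le\alpha$. Thus (3) changes neither the feasible set nor the local minimizers. Write $P=E_{\alpha+1}$ and

$$w(x)=\nabla P(|x_1|,\dots,|x_n|)\ge0.$$

Both $\sigma$ and $w$ can be computed in $O(n\alpha)$ operations, by the recursion $E_j(z_1,\dots,z_i)=E_j(z_1,\dots,z_{i-1})+z_iE_{j-1}(z_1,\dots,z_{i-1})$ and reverse differentiation.

For $x\ge0$, let $\delta(x)$ be the $(\alpha+1)$th largest component and $\Pi(x)$ the product of the $\alpha$ largest ones. Comparing monomials gives

$$P\asymp\Pi\,\delta,\qquad\|\nabla P\|\asymp\Pi,\qquad 0\le x_i\,\partial_iP\le P,\qquad 0\le x_ix_j\,\partial^2_{ij}P\le P, \tag{4}$$

with constants that depend only on $n$. We need two further properties.

**Lemma 1.** *Let $2\le r\le l$ and $z\in\mathbb R^l_+$ with $E_r(z)>0$. If $u\ne0$ and $\nabla E_r(z)^Tu=0$, then $u^T\nabla^2E_r(z)u<0$.*

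*Proof.* Let $\mathbf 1$ be the vector of ones. Up to a constant factor, $t\mapsto E_r(u+t\mathbf 1)$ is a derivative of $\prod_i(u_i+t)$, so it has only real roots for every $u$. That is, $E_r$ is hyperbolic in the direction $\mathbf 1$. Let $\Lambda$ be the component of $\{E_r>0\}$ that contains $\mathbf 1$. Gårding's theorem [10] (see also [20]) says that, for every $z\in\Lambda$ and every $u$,

$$E_r(z+\tau u)=E_r(z)\prod_{i=1}^r(1+\tau a_i)$$

with real numbers $a_i$, and that all $a_i$ are nonnegative if and only if $u\in\overline\Lambda$.

Our $z$ lies in $\Lambda$, since $E_r>0$ on the segment from $z$ to $\mathbf 1$. By hypothesis $\sum_ia_i=0$, so $u^T\nabla^2E_r(z)u=-E_r(z)\sum_ia_i^2$. If all $a_i$ vanished, then $\pm u\in\overline\Lambda$, and $E_r(\mathbf 1+\tau u)$ would also be constant in $\tau$. This gives $E_1(u)=E_2(u)=0$, and hence $\|u\|^2=E_1(u)^2-2E_2(u)=0$. □

**Lemma 2.** *Consider a sequence of points $x\ge0$ with $\delta=\delta(x)>0$. Suppose that $x_i/\delta\to\infty$ for $i\in J$, and that $x_Z/\delta\to z$, where $Z$ is the complement of $J$. Put $r=\alpha+1-|J|$. Then $\|z\|_0\ge r\ge1$ and*

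$$P(x)\Big/\Big(\delta^r\prod_{i\in J}x_i\Big)\to E_r(z)>0. \tag{5}$$

*Moreover, for any vectors $u=O(\delta)$ with $u_Z/\delta\to\bar u$,*

$$\frac{\nabla P(x)^Tu}{P(x)}\to\frac{\nabla E_r(z)^T\bar u}{E_r(z)},\qquad\frac{u^T\nabla^2P(x)u}{P(x)}\to\frac{\bar u^T\nabla^2E_r(z)\bar u}{E_r(z)}. \tag{6}$$

*For $\bar u=tz$, these limits are $tr$ and $t^2r(r-1)$.*

*Proof.* Eventually, the indices in $J$ belong to the $\alpha$ largest components, and at least $r$ further components are not smaller than $\delta$. Hence $\|z\|_0\ge r\ge1$.

Fix $\tau$, and divide each monomial of $P(x+\tau u)$ by $\delta^r\prod_{i\in J}x_i$. A monomial that omits some $i\in J$ tends to zero, because $\delta/x_i\to0$. The sum of the others tends to $E_r(z+\tau\bar u)$. Pointwise convergence of polynomials in $\tau$ of bounded degree implies convergence of their coefficients, which gives (5) and (6). The last claim is Euler's identity. □

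## 3 An augmented Lagrangian method that converges to B-stationary points

Given $\rho>0$ and estimates $\bar\mu\ge0$, $\bar\lambda$ and $\bar\xi\ge0$, the subproblem is to minimize

$$L_\rho(x)=f(x)+\frac\rho2\left[\Big\|\Big(g(x)+\frac{\bar\mu}\rho\Big)_+\Big\|^2+\Big\|h(x)+\frac{\bar\lambda}\rho\Big\|^2+\Big(\sigma(x)+\frac{\bar\xi}\rho\Big)^2\right].$$

This function is continuously differentiable on each orthant, with kinks of $\ell_1$ type between orthants. For a point $x$ and a tolerance $\varepsilon>0$, put

$$\mu=(\bar\mu+\rho g(x))_+,\qquad\lambda=\bar\lambda+\rho h(x),\qquad\xi=\bar\xi+\rho\sigma(x),$$

$$\ell=\nabla_x\mathcal L(x,\mu,\lambda),\qquad\varphi=\xi\,w(x),$$

$$A=\{j\mid g_j(x)+\bar\mu_j/\rho\ge-\varepsilon/\sqrt\rho\},\qquad N=\{i\mid|x_i|\le\varepsilon\}.$$

We call $x$ a *second-order $\varepsilon$-stationary point* if the following hold.

* **First-order condition:**

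$$|\ell_i+\varphi_i\operatorname{sign}x_i|\le\varepsilon\quad(i\notin N),\qquad|\ell_i|\le\varphi_i+\varepsilon\quad(i\in N). \tag{7}$$

* **Second-order condition:** for all $d$ with $d_N=0$,

$$d^T\big(\nabla^2_{xx}\mathcal L(x,\mu,\lambda)+\xi\nabla^2\sigma\big)d+\rho\big(\|\nabla g_A^Td\|^2+\|\nabla h^Td\|^2+(\nabla\sigma^Td)^2\big)\ge-\varepsilon\|d\|^2. \tag{8}$$

In (8), $\sigma$ is differentiated only in the variables outside $N$, in which it is smooth. Nearly active inequalities are treated as in [1, 17].

**Algorithm 1** (Safeguarded second-order AL method in the original variables)

Fix $\tau\in[0,1)$, $\theta>1$, positive numbers $\rho_1,K,M$, and a positive sequence $\bar\varepsilon_k\to0$. Let $\mathcal B=[0,M]^m\times[-M,M]^p\times[0,M]$ and $k=1$.

*Step 1.* Choose $(\bar\mu^k,\bar\lambda^k,\bar\xi^k)\in\mathcal B$, for instance by projecting the previous $(\mu,\lambda,\xi)$ onto $\mathcal B$. Choose $0<\varepsilon_k\le\min\{\bar\varepsilon_k,K/\rho_k\}$.

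*Step 2.* Compute a second-order $\varepsilon_k$-stationary point $x^k$ of $L_{\rho_k}$.

*Step 3.* Put $V_k=\max\{\|h(x^k)\|_\infty,\ \|\min\{-g(x^k),\bar\mu^k/\rho_k\}\|_\infty,\ \sigma(x^k)\}$. If $k=1$ or $V_k\le\tau V_{k-1}$, choose $\rho_{k+1}\ge\rho_k$. Otherwise choose $\rho_{k+1}\ge\theta\rho_k$. Increase $k$ and return to Step 1.

Step 2 requires only local information.

**Lemma 3.** *Every local minimizer of $L_\rho$ satisfies (7) and (8) for every $\varepsilon>0$. From a starting point whose sublevel set is bounded, a point satisfying (7) and (8) is reached in finitely many descent steps along coordinate or eigenvector directions.*

*Proof.* Suppose that (7) fails for an index $i$. Along the $i$th coordinate, the derivative of $L_\rho$ is $\ell_i+\varphi_i\operatorname{sign}x_i$ wherever $x_i\ne0$, and $\ell,\varphi$ are continuous in $x$. If $i\notin N$, steps shorter than $\varepsilon$ preserve the sign of $x_i$. If $i\in N$, the slope along $-\operatorname{sign}(\ell_i)e_i$ is at most $-|\ell_i|+\varphi_i$, whatever the sign of $x_i$. In both cases, one of the directions $\pm e_i$ has slope below $-\varepsilon/2$ on a short interval.

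Suppose that (8) fails. Take a unit eigenvector $d$ that violates it, oriented so that the slope is nonpositive. Short steps along $d$ change no sign and activate no penalty term outside $A$. On this segment $L_\rho$ has a Lipschitz derivative. Its second derivative is almost everywhere at most the left side of (8), evaluated at the moving point with the same $A$. It is therefore below $-\varepsilon/2$ on a short interval.

So $x$ is not a local minimizer in either case. On a compact set, uniform continuity gives a step length and a decrease that are independent of $x$. This proves finite termination. □

We record some standard consequences of the constant rank theorem.

**Lemma 4.** *Let $F$ be $C^2$ with $F(x^*)=0$, and let $\nabla F$ have constant rank near $x^*$. The following hold as $x\to x^*$.*

*(a) There is $v=O(\|F(x)\|)$ with $F(x-v)=0$, and then $\nabla F(x)^Tv=F(x)+O(\|F(x)\|^2)$.*

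*(b) $\|F(x)\|=O(\|\nabla F(x)F(x)\|)$.*

*(c) If $\nabla F(x^*)\pi=0$, then $\pi^TF(x)=o(\|F(x)\|)$.*

*(d) The orthogonal projector onto $\ker\nabla F(x)^T$ is continuous, and each solvable system $\nabla F(x)^Tu=t$ has a solution $u=O(\|t\|)$.*

*Proof.* Select components of $F$ whose gradients form a basis of the range of $\nabla F(x^*)$. Locally, the other components are functions of these. The implicit function theorem and Taylor's formula then give (a). Multiplying the identity in (a) by $F(x)^T$ gives (b). Item (c) follows from $F(x)=\nabla F(x^*)^Tv+o(\|v\|)$. Item (d) follows from the continuity of the pseudoinverse on matrices of fixed rank. □

From now on, $x^*\in\Omega$ satisfies MPCaC-CRCQ, and we write $I_g=I_g(x^*)$ and $I_0=I_0(x^*)$. A sequence of tuples $(x,\rho,\bar\mu,\bar\lambda,\bar\xi,\varepsilon)$, whose index we omit, is called *admissible* if:

* $\rho\ge\rho_1$, $(\bar\mu,\bar\lambda,\bar\xi)\in\mathcal B$, $0<\varepsilon\le K/\rho$, and (7) and (8) hold;
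* $x\ge0$, $x\to x^*$ and $\varepsilon\to0$;
* the sets $A$ and $N$ are constant, with $A\subset I_g$ and $N\subset I_0$.

Suppose that Algorithm 1 accumulates at $x^*$. Pass to a subsequence converging to $x^*$ on which $A$, $N$ and the signs of the components are constant. Replacing some $x_i$ by $-x_i$ affects none of our hypotheses or conclusions, so we may assume $x\ge0$. Clearly $N\subset I_0$.

If $j\notin I_g$, then $\bar\mu_j/\rho\to0$. This is obvious when $\rho_k\to\infty$, and otherwise it follows from $V_k\to0$, which Step 3 enforces. Hence $j\notin A$, and the subsequence is admissible.

Along an admissible sequence, $\sigma=P$ and $\varphi=\xi\nabla P$. Put

$$c=(g_A,h,x_N),\qquad\nu=-(\ell+\varphi)_N,\qquad y=(\mu_A,\lambda,\nu),\qquad\eta=\xi\sigma,\qquad\delta=\delta(x).$$

Since $x^*$ is feasible, $\delta\to0$. Condition (7) and the estimates (4) give

$$\nabla f+\nabla c\,y+\xi\nabla P=\omega,\quad\|\omega\|_\infty\le\varepsilon,\qquad|\ell_i|\le\varphi_i+\varepsilon\ \ \forall i, \tag{9}$$

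$$\eta\asymp\|\varphi\|\,\delta,\qquad x_i\varphi_i\le\eta\ \ \forall i. \tag{10}$$

The next lemma does not use analyticity or MPCaC-OGCQ.

**Lemma 5.** *Along an admissible sequence, $\varphi$ and $y$ are bounded, $c=O(1/\rho)$ and $\eta\to0$. If $(\mu,\lambda)\to(\mu^*,\lambda^*)$, then $x^*$ is M-stationary and satisfies MPCaC-WSONC with multipliers $\mu^*$, $\lambda^*$ and $\gamma=-\lim\ell$. If also $\varphi\to0$, then $\gamma=0$.*

*Proof.* Put $F_1=(g_A,h)$. By the definition of $A$, and since $\varepsilon\sqrt\rho$ is bounded, we have $(\mu_A,\lambda)=\rho F_1+O(1)$. Hence (9) gives $\rho\nabla F_1F_1=O(1+\|\varphi\|)$. By Lemma 4(b) and $\|x_N\|_\infty\le K/\rho$,

$$\|y\|+\rho\|c\|=O(1+\|\varphi\|). \tag{11}$$

Suppose that $\|\varphi\|\to\infty$ along a subsequence. Then $\xi\to\infty$, so $\xi\asymp\rho\sigma$ and $\delta>0$. By (4), $\|\varphi\|/\rho\asymp\sigma\Pi=O(\delta)$, and thus $c=O(\delta)$. Passing to a further subsequence, we are in the setting of Lemma 2, with $N\subset Z\subset I_0$. Lemma 4(a), applied to $(g_A,h,x_Z)$, yields a vector $v$ with

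$$v=O(\delta),\qquad v_Z=x_Z,\qquad\nabla c^Tv=c+O(\delta^2). \tag{12}$$

Multiplying the equation in (9) by $v$ and using (6), we get

$$(r+o(1))\,\eta=-y^Tc+O(\delta)+O(\|y\|\delta^2).$$

Here $\|y\|\delta^2=O(\eta\delta)=o(\eta)$ by (10) and (11). Also,

$$-y^Tc=-\rho\|F_1\|^2+O(\|F_1\|)-\nu^Tx_N\le O(\delta)+O(\|\varphi\|/\rho)=O(\delta).$$

Therefore $\eta=O(\delta)$. By (10), $\varphi$ is bounded, a contradiction. The first assertions now follow from (10) and (11).

For $i\in\operatorname{supp}x^*$, (10) gives $\varphi_i\to0$, so $\gamma_i=0$ by (9). Since $\mu_j=0$ for $j\notin I_g$, the point $x^*$ is M-stationary. If $\varphi\to0$, then (9) gives $\gamma=0$.

Finally, let $d^*\in\mathcal C^W(x^*)$. By Lemma 4(d), there are vectors $d\to d^*$ with $\nabla g_{I_g}(x)^Td=0$, $\nabla h(x)^Td=0$ and $d_{I_0}=0$. By (4), both $\nabla P^Td$ and $d^T\nabla^2Pd$ are $O(\sigma)$. Since $\rho\sigma^2\le\eta$, the terms of (8) that involve $\sigma$ are $O(\eta)$. Taking the limit in (8) proves MPCaC-WSONC. □

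It remains to prove that $\varphi$ has a subsequence tending to zero when $\|x^*\|_0<\alpha$. In this case, call an admissible sequence *spurious* if $\|\varphi\|$ is bounded away from zero and each ratio $x_i/\delta$ converges in $[0,\infty]$.

These ratios are eventually defined. Indeed, $\nabla P(x^*)=0$, so a positive lower bound on $\|\varphi\|$ forces $\xi\to\infty$. Hence $\rho\sigma\to\infty$, and in particular $\delta>0$. Using (4), (10) and Lemma 5, a spurious sequence satisfies

$$\rho\to\infty,\qquad\eta\asymp\delta,\qquad 1/\rho=o(\delta),\qquad c=O(1/\rho),\qquad\omega=O(1/\rho). \tag{13}$$

Let $J,Z,z,r$ be as in Lemma 2. Then $\operatorname{supp}x^*\subset J$, $N\subset Z$ and $z_N=0$. The vector in (12) is again available, and it now satisfies $\nabla c^Tv=o(\delta)$. Correcting it by $o(\delta)$ through Lemma 4(d), we obtain $v$ with

$$\nabla c^Tv=0,\qquad v=O(\delta),\qquad v_Z/\delta\to z,\qquad\nabla P^Tv=(r+o(1))P. \tag{14}$$

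Put $W=\nabla^2_{xx}\mathcal L(x,\mu,\lambda)+\xi\nabla^2P$. Condition (8) implies

$$d^TWd\ge-\varepsilon\|d\|^2\quad\text{whenever}\quad\nabla c^Td=0,\ \ \nabla P^Td=0. \tag{15}$$

Since $\nabla^2_{xx}\mathcal L$ is bounded and $\delta^2=o(\eta)$, (6) gives

$$\frac{u^TWu}\eta\to\frac{\bar u^T\nabla^2E_r(z)\bar u}{E_r(z)}\quad\text{whenever}\quad u=O(\delta),\ \ u_Z/\delta\to\bar u. \tag{16}$$

The main obstacle is the presence of indices in $J\cap I_0$. These are components that tend to zero, but much more slowly than $\delta$. They occupy the free part of the budget at every iteration and disappear only in the limit. Analyticity removes them.

**Lemma 6.** *Suppose that $f,g,h$ are real analytic near $x^*$. If a spurious sequence exists, then there is one with $J=\operatorname{supp}x^*$.*

*Proof.* Fix the sets $A$ and $N$ of the given sequence, and a lower bound $\varphi_0>0$ for $\|\varphi\|$. Consider the tuples $(x,1/\rho,\bar\mu,\bar\lambda,\bar\xi,\varepsilon)$ that satisfy the first item of admissibility, have $x\ge0$ near $x^*$, produce these sets $A$ and $N$, and have $\|\varphi\|\ge\varphi_0$.

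By the Tarski–Seidenberg theorem, these requirements are a Boolean combination of polynomial inequalities in the tuple and in the values at $x$ of the data and their first two derivatives. They therefore define a semianalytic set. Its closure contains a point with $x=x^*$ and $1/\rho=\varepsilon=0$.

By the curve selection lemma [16], a point in the closure of a semianalytic set is the value at $s=0$ of a real analytic arc that lies in the set for small $s>0$. Along such an arc, the order of the components of $x$ and the signs of $\bar\mu_j+\rho g_j$ are eventually constant. Thus $x,\delta,c,y,\xi,P$ and $\omega$ are convergent Laurent series in $s$. Any sequence $s\downarrow0$ gives a spurious sequence, and we take limits along one of them.

Write $D=s\,\frac{d}{ds}$, and let $\operatorname{ord}$ denote the leading exponent. A nonzero Laurent series $\psi$ satisfies $D\psi=(\operatorname{ord}\psi+o(1))\psi$. Hence

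$$Dx\to0,\qquad Dy=O(1),\qquad Dc=O(1/\rho),\qquad D\omega=O(1/\rho). \tag{17}$$

Put $a=\operatorname{ord}P>0$ and $b=\sum_{i\in J}\operatorname{ord}x_i\ge0$. By (5), $a=b+r\operatorname{ord}\delta$. Since $\xi P\asymp\delta$, we have $\operatorname{ord}\xi=(a-b)/r-a$. Therefore

$$\frac{D\xi\,DP}\eta\to a\Big(\frac{a-b}r-a\Big). \tag{18}$$

Differentiating the equation in (9) along the arc gives

$$W\,Dx+\nabla c\,Dy+D\xi\,\nabla P=D\omega. \tag{19}$$

We now turn $Dx$ into a direction allowed in (15). Since $Dc=\nabla c^TDx$, Lemma 4(d) provides $u_0=O(1/\rho)=o(\delta)$ with $\nabla c^Tu_0=Dc$. By (6), $\nabla P^Tu_0=o(P)$. With $v$ from (14), put

$$u=u_0+tv,\qquad t=\frac{DP-\nabla P^Tu_0}{\nabla P^Tv}\to\frac ar.$$

Then $\nabla c^Tu=Dc$, $\nabla P^Tu=DP$, $u=O(\delta)$ and $u_Z/\delta\to(a/r)z$. Thus $d=Dx-u$ is allowed in (15), and $d\to0$.

Multiplying (19) by $d$ and by $u$ yields

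$$d^TW\,Dx=d^TD\omega,\qquad u^TW\,Dx=u^TD\omega-Dc^TDy-D\xi\,DP.$$

Consequently,

$$d^TWd=d^TW\,Dx-u^TW\,Dx+u^TWu=D\xi\,DP+u^TWu+Dc^TDy+(d-u)^TD\omega.$$

The last two terms are $O(1/\rho)=o(\eta)$ by (13) and (17). By (16) and (18),

$$\frac{d^TWd}\eta\to a\Big(\frac{a-b}r-a\Big)+\frac{a^2}{r^2}\,r(r-1)=-\frac{ab}r.$$

Since $\varepsilon\|d\|^2=o(\eta)$, condition (15) forces $b=0$. So every $x_i$ with $i\in J$ has a nonzero limit, that is, $J=\operatorname{supp}x^*$. □

The remaining case is excluded by hyperbolicity. Only $C^2$ data are needed for it.

**Lemma 7.** *If MPCaC-OGCQ holds at $x^*$, then no spurious sequence has $J=\operatorname{supp}x^*$.*

*Proof.* Suppose that one does. Then $Z=I_0$ and $r=\alpha+1-\|x^*\|_0\ge2$. We claim that there is $d^*$ with

$$\nabla F_1(x^*)^Td^*=0,\qquad\nabla g_j(x^*)^Td^*\le0\ \ (j\in I_g\setminus A),\qquad d^*_{I_0}=z, \tag{20}$$

where $F_1=(g_A,h)$.

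If not, Farkas' lemma gives a possibly empty set $B\subset I_g\setminus A$ and vectors $\pi$, $\beta>0$ and $\zeta$ such that

$$\nabla F_1(x^*)\pi+\nabla g_B(x^*)\beta+\sum_{i\in I_0}\zeta_ie_i=0,\qquad\zeta^Tz<0.$$

Apply Lemma 4(c) to $(F_1,g_B,x_{I_0})$. Since $F_1=o(\delta)$ and $x_{I_0}=\delta z+o(\delta)$, we obtain

$$\beta^Tg_B(x)+\delta\,\zeta^Tz=o(\|g_B(x)\|+\delta).$$

But $g_j(x)<0$ for $j\notin A$. So the left side is at most a negative constant times $\|g_B(x)\|+\delta$. This contradiction proves (20).

Thus $d^*\in\mathcal K(x^*)$, and $\nabla c(x^*)^Td^*=0$ because $z_N=0$. Write $d^*=\sum_jd^j$ as in Definition 3. Each $d^j$ vanishes on $N$. Each also satisfies $\nabla g_A(x^*)^Td^j=0$, since these vectors are nonpositive and sum to zero. Hence $\nabla c(x^*)^Td^j=0$ for all $j$.

Choose $j$ with $d^j_{I_0}\ne0$. This vector has at most $r-1$ nonzero entries, whereas $\|z\|_0\ge r$, so it is not a multiple of $z$. Since $\nabla E_r(z)^Tz>0$, subtracting a suitable multiple of $d^*$ from $d^j$ gives $u^*$ with

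$$\nabla c(x^*)^Tu^*=0,\qquad\bar u:=u^*_{I_0}\ne0,\qquad\nabla E_r(z)^T\bar u=0.$$

By Lemma 4(d), there are vectors $u\to u^*$ with $\nabla c(x)^Tu=0$. Put $d=\delta u-tv$, where $t=\delta\,\nabla P^Tu/\nabla P^Tv$. By (6) and (14), $t\to0$. Hence $d$ is allowed in (15), $d=O(\delta)$ and $d_Z/\delta\to\bar u$. By (16) and Lemma 1, $d^TWd/\eta$ has a negative limit. This contradicts (15), since $\varepsilon\|d\|^2=o(\eta)$. □

We can now state the main result.

**Theorem 1.** *Let $x^*$ be a feasible accumulation point of a sequence generated by Algorithm 1. Suppose that $f,g,h$ are real analytic near $x^*$, and that MPCaC-CRCQ and MPCaC-OGCQ hold at $x^*$. Then $x^*$ is a B-KKT point, and it satisfies MPCaC-WSONC with the same multipliers. In particular, $x^*$ is B-stationary for (1).*

*Proof.* Take an admissible subsequence. If $\|x^*\|_0=\alpha$, Lemma 5 gives the result. Let $\|x^*\|_0<\alpha$. If $\|\varphi\|$ were bounded away from zero, a subsequence would be spurious, which Lemmas 6 and 7 exclude. So $\varphi\to0$ along a subsequence. Along a further subsequence the multipliers converge, and Lemma 5 gives the result with $\gamma=0$. □

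**Corollary 1.** *Under the hypotheses of Theorem 1, let $f$ and the $g_j$ be convex and let $h$ be affine. Then $x^*$ is a local minimizer of (1), and a global minimizer if $\|x^*\|_0<\alpha$.*

*Proof.* If $\|x^*\|_0<\alpha$, then $x^*$ is a KKT point of the convex problem obtained by deleting the cardinality constraint. Otherwise it is a KKT point of the convex problem obtained by replacing that constraint with $x_{I_0}=0$, whose feasible set coincides with $\Omega$ near $x^*$. □

By Proposition 1, both CQs hold automatically for sparse least squares and logistic regression without side constraints, and for portfolio selection over the simplex.

For a generic objective, analyticity is unnecessary and the conclusion is stronger. The genericity argument is classical [22].

**Theorem 2.** *Let $f,g,h$ be of class $C^2$. For almost every $q\in\mathbb R^n$, the following holds for problem (1) with objective $f_q(x)=f(x)-q^Tx$. Every feasible accumulation point of Algorithm 1 that satisfies MPCaC-CRCQ and MPCaC-OGCQ is a strict local minimizer.*

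*Proof.* For a pair $\mathcal I=(I,I')$ of index sets, put $F_{\mathcal I}=(g_I,h,x_{I'})$. Let $\mathcal M_{\mathcal I}$ be the set of zeros of $F_{\mathcal I}$ near which $\nabla F_{\mathcal I}$ has constant rank. This set is a finite union of $C^2$ manifolds, whose normal bundles are $C^1$ manifolds of dimension $n$.

On these bundles, consider the $C^1$ map $(x,u)\mapsto\nabla f(x)+u$. If $q$ is a regular value, then all critical points of $f_q$ on $\mathcal M_{\mathcal I}$ have nonsingular Hessian. By Sard's theorem, this holds for almost every $q$.

Next, let $\mathcal I'$ contain $\mathcal I$. Consider the points $(x,u)$ of the bundle for which $x\in\mathcal M_{\mathcal I'}$ and $\operatorname{rank}\nabla F_{\mathcal I'}(x)>\operatorname{rank}\nabla F_{\mathcal I}(x)$. They lie in $C^1$ manifolds of dimension less than $n$, so their image has measure zero.

Let $q$ avoid these finitely many null sets, and let $x^*$ be as in the statement. Put $\mathcal M=\mathcal M_{(I_g,I_0)}$. For $I\subset I_g$ and $I'\subset I_0$, we then have:

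(G) If $\nabla f_q(x^*)$ lies in the range of $\nabla F_{(I,I')}(x^*)$, then the zero set of $F_{(I,I')}$ coincides with $\mathcal M$ near $x^*$, and the Hessian of $f_q|_{\mathcal M}$ at $x^*$ is nonsingular.

Consider a spurious sequence. For $i\in J$, (10) and (13) give $\varphi_i\to0$, so $\ell_i\to0$. Thus (G) applies to $(A,Z)$. By Lemma 4(a), the distance from $x$ to $\mathcal M$ is $O(\delta)$. Hence $x_{I_0}=O(\delta)$, that is, $J=\operatorname{supp}x^*$. Lemma 7 therefore excludes spurious sequences. As in the proof of Theorem 1, $x^*$ is a B-KKT point that satisfies MPCaC-WSONC with the same multipliers $(\mu^*,\lambda^*,\gamma)$.

Put $I=\{j\mid\mu_j^*>0\}$. Put $I'=I_0$ if $\|x^*\|_0=\alpha$, and $I'=\emptyset$ otherwise. Then $x^*$ is a KKT point for minimizing $f_q$ subject to $g\le0$, $h=0$ and $x_{I'}=0$. Near $x^*$, the feasible set of this problem contains $\Omega$.

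Its critical cone is contained in $\ker\nabla F_{(I,I')}(x^*)^T$, which equals $\mathcal C^W(x^*)$ by (G). On this subspace, the Hessian of the Lagrangian is the Hessian of $f_q|_{\mathcal M}$. It is positive semidefinite and nonsingular, hence positive definite. The classical second-order sufficient condition completes the proof. □

## 4 Strength of the convergence result

In this section all multiplier estimates are zero and $\rho\to\infty$, which Algorithm 1 allows. In each example the limit is the origin. It satisfies MPCaC-WSONC but is not B-stationary.

We first show that the reformulation matters.

**Example 1.** Let $n=2$, $\alpha=1$ and $f(x)=\frac12x_1^2+\frac12(x_2-1)^2$. Consider the AL subproblem of [17] for (2), at $x=(0,1/(1+\rho))$ and $y=(0,1)$. The only nonzero partial derivative is the one in $y_2$, which equals $\rho/(1+\rho)^2\le1/\rho$.

The Hessian used in [17] is a sum of positive semidefinite terms and the following block in $(x_2,y_2)$:

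$$\begin{bmatrix}1+\rho&2\rho/(1+\rho)\\2\rho/(1+\rho)&\rho\end{bmatrix}\succeq0.$$

So these points solve the subproblems up to second order with tolerance $1/\rho$, and $x\to0$. By Theorem 1, Algorithm 1 cannot accumulate at the origin. □

The absolute values in (3) cannot be replaced by squares either. For $n=4$ and $\alpha=1$, the polynomial $E_2(x_1^2,\dots,x_4^2)$ has a positive definite Hessian at $t\mathbf 1$ for $t>0$. Hence $-\sum_ix_i+\frac\rho2E_2(x_1^2,\dots,x_4^2)^2$ has the strict local minimizer $(36\rho)^{-1/7}\mathbf 1$, which tends to the origin.

The next three examples have $n=2$, $\alpha=1$ and no constraints $g,h$. Thus MPCaC-LICQ holds and $L_\rho=f+\frac\rho2x_1^2x_2^2$.

**Example 2** (second-order information is needed). For $f=-x_1-x_2$, the points $x_1=x_2=\rho^{-1/3}$ are exact stationary points of $L_\rho$. □

**Example 3** (the order of the tolerance is sharp). Let $f=-x_2$, and suppose that $\varepsilon\to0$ and $\rho\varepsilon\to\infty$. Put

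$$x_1=\Big(\frac3{\rho\varepsilon}\Big)^{1/4},\qquad x_2=\frac1{\rho x_1^2}=\Big(\frac\varepsilon{3\rho}\Big)^{1/2}.$$

Then $x\to0$ and $\nabla L_\rho=(\varepsilon x_1/3,\,0)$. Moreover,

$$\nabla^2L_\rho=\rho\begin{bmatrix}x_2^2&2x_1x_2\\2x_1x_2&x_1^2\end{bmatrix}\succeq-3\rho x_2^2I=-\varepsilon I.$$

So (7) and (8) eventually hold. □

**Example 4** (analyticity is needed in Theorem 1). Let $f=\psi(x_1)-x_2$, where $\psi$ is a $C^\infty$ function with strict local minimizers $a_j\downarrow0$. For $x_1>0$, minimizing $L_\rho$ in $x_2$ gives $x_2=1/(\rho x_1^2)$ and the value $\psi(x_1)-1/(2\rho x_1^2)$. For each fixed $j$, this function has local minimizers that tend to $a_j$ as $\rho\to\infty$. Letting $j$ grow slowly enough with $\rho$, we obtain exact local minimizers of $L_\rho$ that tend to the origin. □

We turn to MPCaC-OGCQ.

**Example 5.** Minimize $-x_1-x_2-x_3$ subject to $x_2=x_3$ and $\|x\|_0\le1$. MPCaC-CRCQ holds. MPCaC-OGCQ fails at the origin, because $\mathcal K_\alpha(0)=\mathbb Re_1$ does not generate $(0,1,1)$.

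At $x=(0,t,t)$ with $t=\rho^{-1/3}$, we have $\ell=(-1,-1,-1)$ and $\varphi=(2,1,1)$. The Hessian in $(x_2,x_3)$ has eigenvalues $3\rho t^2$ and $\rho(2-t^2)$. For large $\rho$, these points satisfy (7) and (8) with any tolerance. They tend to the origin, where $e_1$ is a feasible descent direction. □

Some hypothesis of this kind is to be expected. For the constraints $Cx=0$ and $\|x\|_0\le\alpha$, the origin is B-stationary for all the objectives $x_1,\dots,x_n$ exactly when $\ker C$ contains no nonzero $\alpha$-sparse vector. This is NP-hard to decide [23].

For nonnegative variables and affine constraints, our hypothesis is the weakest possible for the B-KKT conclusion. The necessity argument is that of Gould and Tolle [11].

**Proposition 2.** *Let $g$ and $h$ be affine, with $x\ge0$ among the inequalities. Let $\bar x\in\Omega$ with $\|\bar x\|_0<\alpha$. The following are equivalent.*

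*(i) MPCaC-OGCQ holds at $\bar x$.*

*(ii) Guignard's CQ holds at $\bar x$ for the smooth system $g\le0$, $h=0$, $E_{\alpha+1}(x)\le0$.*

*(iii) For every analytic objective, $\bar x$ is a B-KKT point whenever some run of Algorithm 1 accumulates at it.*

*Proof.* Near $\bar x$, the set $\Omega$ coincides with $\bar x+\mathcal K_\alpha(\bar x)$. Since $\nabla E_{\alpha+1}(\bar x)=0$, the linearized cone of the smooth system is $\mathcal K(\bar x)$. The convex hull of $\mathcal K_\alpha(\bar x)$ is a polyhedral cone, so (ii) says that it equals $\mathcal K(\bar x)$. The sign requirement in Definition 3 holds automatically. Thus (i) and (ii) are equivalent, and they imply (iii) by Theorem 1.

If (ii) fails, there is $q$ with $q^Td\ge0$ on $\mathcal K_\alpha(\bar x)$ and $q^Td<0$ for some $d\in\mathcal K(\bar x)$. For $f(x)=q^T(x-\bar x)+\|x-\bar x\|^2$, the point $\bar x$ is a strict local minimizer of (1), but not a B-KKT point. As $\rho\to\infty$, the minimizers of $L_\rho$ over a small closed ball around $\bar x$ converge to $\bar x$, so they are eventually local minimizers of $L_\rho$. By Lemma 3, they form a run of Algorithm 1 when $\rho_1$ is large. Hence (iii) fails. □

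## 5 Conclusions

We have analyzed an AL method for MPCaC that uses only the original variables and only local first- and second-order information. With tolerances $O(1/\rho)$, its feasible accumulation points that satisfy MPCaC-CRCQ and MPCaC-OGCQ are B-stationary when the data are analytic. For $C^2$ data and almost every linear perturbation of the objective, they are strict local minimizers. Under these hypotheses, the failure of M-stationarity to examine zero components can be avoided by a penalty method: curvature of the subproblems supplies the missing first-order information.

As usual for AL methods, we have assumed that the accumulation point is feasible. We have not studied numerical performance, and since $\sigma$ has degree $\alpha+1$, its scaling will need care when $\alpha$ is large. Lemma 1 has a counterpart for the elementary symmetric functions of the eigenvalues of a symmetric matrix, which makes rank constraints a natural subject for further work.
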